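\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{\bf An Observability Criterion for Individualized Mediation Effects with a Fixed Number of Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In latent factor models for individualized mediation, one unobserved factor drives the mediators, modifies their effects, and may also confound the outcome. Existing theory lets the number of mediators grow so that the factor can be recovered. We ask what is identified when that number is fixed, and find that the effect modification is itself a source of identification. Let $A$ and $B$ be the loadings of the exposure--mediator and mediator--outcome coefficients, and let $\Psi$ be the covariance of the mediator errors. When these errors are Gaussian, the mediation effects are identified for every latent distribution and every form of outcome confounding if and only if $\Psi B-\lambda A$ has full column rank for all complex $\lambda$. This is the observability condition of linear systems theory. We give the exact criterion for all independent error laws with exponential moments, one mediator at a time. We also show that the number of conditional outcome moments required is exactly one more than the observability index. A minimum distance estimator is root-$n$ consistent whenever the criterion holds, and attains the minimax rate as the criterion approaches failure. No sparsity, null mediators, proxies or instruments are needed.
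\end{abstract}

\section{Introduction}

Mediation analysis splits the effect of an exposure into a direct part and parts carried by intermediate variables. Zhang et al.\ \cite{zhang} allow this split to vary across individuals and visits. In their model a low-dimensional latent factor determines both how the exposure moves the mediators and how the mediators move the outcome. They estimate each individual's factor from the mediators and then fit the outcome by penalized least squares. For bounded coefficients, their spiked singular value condition requires the number of mediators to grow faster than the square root of the number of observations. Many studies measure only a few mediators, and two difficulties then arise.

The first is that the \textit{factors are unrecoverable}. A fixed set of noisy mediators does not determine the factor, so adjusting for an estimated score leaves residual confounding. Theories based on a consistent surrogate confounder \cite{wang,yuan} or on many surrogate measurements \cite{yadav} avoid this difficulty by assumption.

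The second is \textit{confounding by the factor}. If the factor acts directly on the outcome, even constant effects can be unidentified in a Gaussian factor model \cite{damour}. One might expect matters to be worse in the model of \cite{zhang}, where the effects also depend on the confounder.

A small example shows that the opposite can happen. Let $f,\delta_1,\delta_2$ be independent standard normal variables, and let
\[
M_1=f+\delta_1,\qquad M_2=\delta_2,\qquad Y=\beta_1M_1+bfM_2+\varepsilon .
\]
Here $(f,\varepsilon)$ is independent of $(\delta_1,\delta_2)$, but $\varepsilon$ may depend on $f$ in any way. With $\gamma=\E(f\varepsilon)$,
\[
\E(YM_1)=2\beta_1+\gamma,\qquad \E(YM_1M_2)=b,\qquad \E(Y^2M_2)=2b(\beta_1+\gamma).
\]
If $b=0$, these moments cannot separate $\beta_1$ from the confounding. If $b\ne0$, they determine it. Heterogeneity in the effect of one mediator identifies the effect of another.

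Earlier work with finitely many confounded treatments or mediators uses other sources of information. Miao et al.\ \cite{miao} leave the outcome model unrestricted, but need auxiliary variables or a majority of null treatments. Tang et al.\ \cite{tang} use sparsity. Shuai et al.\ \cite{shuai} need nonlinear covariate terms in a mediator model. Saha et al.\ \cite{saha} assume a categorical confounder. Raykov et al.\ \cite{raykov} restrict the outcome model or project the confounded directions out of the estimand. Jiang and Ning \cite{jiang} are closest in studying treatment--confounder interactions through second moments. They require many outcomes, and recover a projection of the effect that is accurate as the number of outcomes grows.

Two older ideas also enter. Non-Gaussianity identifies errors-in-variables regressions \cite{reiersol,benmoshe}, and our handling of non-Gaussian errors by derivatives of cumulant generating functions follows that tradition. Heteroscedasticity can identify endogenous slopes \cite{klein,lewbel}, and the example above is in that spirit. To our knowledge, no exact criterion is available when the confounder modifies the slopes, and the connection with observability \cite{kalman,hautus} has not been made.

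We make three contributions. First, we characterize which mediators have effects identified under every latent distribution. The criterion holds generically even when all errors are Gaussian and all mediators are active. Second, we determine exactly how many conditional moments of the outcome are needed. With Gaussian errors the conditional mean never suffices for all latent distributions. Third, we give a root-$n$ estimator that does not need to know which errors are Gaussian, with a matching lower bound under weak effect modification.

Section~\ref{sec:method} presents the model and the criterion, and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} works through examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material at the end.

\section{Methodology}\label{sec:method}

We write $[p]=\{1,\dots,p\}$, $a\wedge b=\min(a,b)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a matrix $A$, $\col A$ is its column space and $A_J$ is the submatrix with rows in $J$.

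\subsection{Motivation and Setup}

Consider one visit, with exposure $X\in\R$, mediators $M\in\R^p$, outcome $Y\in\R$ and latent factor $f\in\R^r$:
\begin{gather}
M=\alpha X+\delta,\qquad Y=\theta X+\beta^\top M+\varepsilon,\label{eq:sem}\\
\alpha=\alpha^0+Af,\qquad \beta=\beta^0+Bf,\qquad \theta=\theta^0+c^\top f.\label{eq:load}
\end{gather}
This is the model of \cite{zhang} with factor $(1,f)$ and any outcome intercept absorbed into $\varepsilon$. As there, $\theta$, $\alpha^\top\beta$ and $\alpha_k\beta_k$ are the individual direct, indirect and mediator-specific effects of a unit change in exposure. Let $a_k^\top$ and $b_k^\top$ be the rows of $A$ and $B$, and put $\bar B=[\beta^0,B]$.

\begin{assumption}\label{as:1}
(i) The error $\delta$ is independent of $(X,f,\varepsilon)$. Its coordinates are independent, with mean zero and covariance $\Psi=\operatorname{diag}(\psi_k)\succ0$.
(ii) $X$ is bounded and nonzero almost surely, $\operatorname{Cov}(f)\succ0$, and $A$ has rank $r$.
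(iii) $f$ and $\delta$ have moment generating functions near zero, and $\varepsilon$ has all moments.
\end{assumption}

The joint law of $(X,f,\varepsilon)$ is otherwise arbitrary. Part (i) is stronger than the conditional independence assumed in \cite{zhang}, because the law of $\delta$ may not vary with $f$. If $X$ can vanish, the analysis applies conditionally on $X\ne0$.

\begin{assumption}\label{as:2}
Either (a) for each $k$ there are disjoint sets $J_k,J_k'\subset[p]\setminus\{k\}$ of size $r$ with $A_{J_k}$ and $A_{J_k'}$ invertible, or (b) $\delta$ is known to be Gaussian and $\Psi$ is known.
\end{assumption}

Case (a) is the Anderson--Rubin condition \cite{anderson}. It needs $p\ge2r+1$ and leaves the error laws unknown. The next assumption is used only for direct effects and to strengthen counterexamples.

\begin{assumption}\label{as:3}
$\varepsilon\perp X\mid f$, and $\operatorname{Var}(X\mid f)>0$ almost surely.
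\end{assumption}

A \emph{competitor} is any other model (\ref{eq:sem})--(\ref{eq:load}) with $r$ factors that satisfies Assumption~\ref{as:1}, and in case (b) has the same error law. Suppose it gives the same law of $(X,M)$. Lemma~\ref{lem:meas} shows that, after an affine change of its factor, it has the same $\alpha^0$, $A$, law of $\delta$ and law of $(X,f)$. We always compare models in these coordinates. A quantity is \emph{identified} if every competitor with the same law of $(X,M,Y)$ gives it the same value.

\subsection{Reduction to a Bilinear Model}

Rescaling the mediators replaces $(A,\bar B)$ by $(\Psi^{-1/2}A,\Psi^{1/2}\bar B)$. After this rescaling and a linear change of $f$, we may assume
\begin{equation}\label{eq:std}
\Psi=I_p,\qquad A^\top A=I_r .
\end{equation}
We use these coordinates unless $\Psi$ appears explicitly. Define
\[
g=Xf,\qquad \bar g=(X,g^\top)^\top,\qquad R=M-\alpha^0X,\qquad Z=XY .
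\]
Multiplying the outcome equation by $X$ gives
\begin{equation}\label{eq:red}
R=Ag+\delta,\qquad Z=V+(\bar B\bar g)^\top\delta,\qquad V=X^2(\theta+\alpha^\top\beta)+X\varepsilon .
\end{equation}
Here $(\bar g,V)$ is independent of $\delta$, and $G=\E(\bar g\bar g^\top)\succ0$. Let $\kappa(u)=\sum_k\kappa_k(u_k)$ be the cumulant generating function of $\delta$. As formal power series in $(u_0,u,\tau)$,
\begin{equation}\label{eq:gf}
\E\,e^{u_0X+u^\top R+\tau Z}
=\E\Big[e^{\tau V}\exp\{u_0X+u^\top Ag+\kappa(u+\tau\bar B\bar g)\}\Big].
\end{equation}

Formula (\ref{eq:gf}) suggests the answer. Take Gaussian errors, $X\equiv1$ and $\beta^0=0$. Apart from a factor $e^{\|u\|^2/2}$, the right side then depends on $u$ only through $(A+\tau B)^\top u$. Reweighting by $e^{\tau Y}$ therefore moves the loading space from $\col A$ to $\col(A+\tau B)$. With $K=A^\top B$ and $C=B-AK$, the new space is the graph of
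\[
\tau C(I+\tau K)^{-1}=\tau C-\tau^2CK+\tau^3CK^2-\cdots .
\]
The matrix $K$ is the part of $B$ that lies along the confounded directions. Recovering it from $C,CK,CK^2,\dots$ is an observability problem.

\subsection{The Observability Condition}

For general errors, let $\mathcal N$ be the set of $k$ for which $\delta_k$ is not Gaussian. Define
\[
\V_0=\{v\in\R^r:a_k^\top v=0\text{ for all }k\in\mathcal N\}.
\]
Let $\Pi$ be the orthogonal projection onto $A\V_0$, and set
\[
K=A^\top\Pi B,\qquad C=(I-\Pi)B,\qquad \V_m=\{v\in\V_0:CK^jv=0\text{ for }0\le j<m\}.
\]
These subspaces decrease, and are constant from $m=r$ onward by the Cayley--Hamilton theorem. The \emph{observability index} $\nu$ is the least $m$ with $\V_m=\{0\}$. We measure the strength of observability by
\[
\sigma_m(B)=1\wedge\min_{v\in\V_0,\ \|v\|=1}\Big(\sum_{j<m}\|CK^jv\|^2\Big)^{1/2},
\]
with $\sigma_m=1$ if $\V_0=\{0\}$. Thus $\sigma_m(B)>0$ exactly when $m\ge\nu$. The following is the Hautus test \cite{hautus} in our setting.

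\begin{proposition}\label{prop:1}
$\V_r=\{0\}$ if and only if
\begin{equation}\tag{O}\label{O}
\begin{gathered}
\text{there are no }\lambda\in\mathbb C\text{ and }v\in\mathbb C^r\setminus\{0\}\text{ with}\\
\Psi Bv=\lambda Av\quad\text{and}\quad a_k^\top v=0\text{ for all }k\in\mathcal N .
\end{gathered}
\end{equation}
\end{proposition}

Condition (\ref{O}) fails only along a latent direction that reaches Gaussian mediators alone and whose effect modification is proportional to its confounding. A direction that confounds without modifying is the case $\lambda=0$.

\section{Estimation}\label{sec:est}

We observe $n$ independent copies of $(X,M,Y)$. To fix the factor, we impose $\E(X^2f)=0$ and $A^\top\Psi^{-1}A=I$, and require a specified invertible $r\times r$ block of $A$ to be lower triangular with positive diagonal.

Fix a moment order $D$. The coefficients of (\ref{eq:gf}) of total degree at most $D$ form a vector $\mu$ of scaled observable moments. The right side of (\ref{eq:gf}) expresses it as
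\[
\mu=\T_{\bar B}\,\ell,\qquad \ell=\big(\E(V^j\bar g^{\,e})/j!\big)_{j+|e|\le D},
\]
where $e$ is a multi-index. The matrix $\T_{\bar B}$ is polynomial in $A$, $\bar B$ and the error cumulants. We estimate $\bar B$ in three steps, replacing expectations by sample means.

\begin{enumerate}[label=(\roman*)]
\item Compute $\alpha^0=\E(XM)/\E X^2$ and $S=\E(MM^\top)-\alpha^0\alpha^{0\top}\E X^2$. In case (a), use the formula of Ihara and Kano \cite{ihara},
\begin{equation}\label{eq:ik}
\psi_k=S_{kk}-S_{kJ_k'}S_{J_kJ_k'}^{-1}S_{J_kk}.
\end{equation}
Rescale the mediators, and take $A$ from the leading $r$ eigenvectors of the rescaled $S$.

\item In case (a), let $w_k,w_k'\in\ker A^\top$ be the vectors with $k$th entry one that are supported on $\{k\}\cup J_k$ and $\{k\}\cup J_k'$, respectively. For $3\le j\le D$, compute the $j$th cumulant of $\delta_k$ as
\begin{equation}\label{eq:cum}
\operatorname{cum}\big(w_k'^\top R,\ w_k^\top R,\dots,w_k^\top R\big),
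\end{equation}
with $j-1$ copies of $w_k^\top R$. In case (b), set these cumulants to zero.

\item Given a bound $L$, minimize $\|\hat\mu-\hat\T_{\bar B}\ell\|$ over $\|\bar B\|\le L$ and unrestricted $\ell$. Call a minimizer $(\hat{\bar B},\hat\ell)$.
\end{enumerate}

The rescaling in step (i) is included in $\hat\mu$ and $\hat\T$. If a step is undefined, set $\hat{\bar B}=0$. For generic $A$, any choice of the sets $J_k,J_k'$ is valid. The minimization over $\ell$ is linear least squares, and no individual factor is estimated.

\section{Theoretical Properties}\label{sec:theory}

Assumptions \ref{as:1} and \ref{as:2} hold throughout. Call an exposure law \emph{regular} if it is nondegenerate and supported on a compact subset of $(0,\infty)$. The first theorem settles identification for each mediator.

\begin{theorem}\label{thm:1}
(1) If $a_k\perp\V_r$, then $(\beta_k^0,b_k)$ and the joint law of $(X,\alpha,\beta_k)$ are identified. Under (\ref{O}), therefore, $\bar B$ and the joint law of all the individual indirect effects are identified. If Assumption~\ref{as:3} is also imposed on the model and its competitors, then $(\theta^0,c)$ is identified as well.

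(2) Conversely, fix $\alpha^0$, $A$, $\bar B$, the law of $\delta$ and a regular exposure law, and suppose $a_k\not\perp\V_r$. There are a model with these ingredients and a competitor, both satisfying Assumption~\ref{as:3}, that have the same law of $(X,M,Y)$ and whose values of $\E(\alpha_k\beta_k)$ differ by any prescribed amount. The same holds for $\E(\alpha^\top\beta)$.
\end{theorem}

The competitors in part (1) need not satisfy (\ref{O}), Assumption~\ref{as:2}(a) or any sparsity condition. The next theorem locates the identifying information in the conditional moments of the outcome.

\begin{theorem}\label{thm:2}
Let $m\ge0$.

(1) If a competitor $\bar B'$ gives the same law of $(X,M)$ and the same $\E(Y^j\mid X,M)$ for $j\le m+1$, then the columns of $\Psi(\bar B'-\bar B)$ lie in $A\V_m$.

(2) Fix the ingredients in Theorem~\ref{thm:1}(2), and suppose $\V_m\ne\{0\}$. There are a model with these ingredients and a competitor with a different $\beta^0$ for which all the quantities in part (1) agree. When $m=0$, both can be taken to satisfy Assumption~\ref{as:3}.
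\end{theorem}

Under (\ref{O}), exactly $\nu+1$ conditional moments are thus needed to cover all models satisfying Assumption~\ref{as:1}. With Gaussian errors $\V_0=\R^r$, so the law of $(X,M)$ and the regression function do not suffice at any fixed $p$.

We turn to rates. For $k\in\mathcal N$, let $d_k\ge3$ be the order of the first nonzero cumulant of $\delta_k$ beyond the second. Put $d=\max_{k\in\mathcal N}d_k$, with $d=2$ if $\mathcal N$ is empty. Fix $m\ge1$ and $D\ge d+m+1$. Also fix $\alpha^0$, $A$, and the laws of $\delta$ and $(X,f)$. For $0<\sigma\le1$, let $\mathcal F(\sigma)$ be the class of models with these ingredients and
\[
\|\bar B\|\le L,\qquad \E(\theta X+\varepsilon)^{2D}\le L,\qquad \sigma_m(B)\ge\sigma .
\]

\begin{theorem}\label{thm:3}
Let $\Delta_n=1\wedge(\sigma\sqrt n)^{-1}$.

(1) For every $\eta>0$ there is a constant $L_1$, not depending on $n$ or $\sigma$, such that
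\[
\sup_{\mathcal F(\sigma)}\Pr\big(\|\hat{\bar B}-\bar B\|>L_1\Delta_n\big)\le\eta .
\]
For any fixed model with $\nu\le m$ and $\|\bar B\|<L$, $\sqrt n(\hat{\bar B}-\bar B)$ converges to a centered normal law.

(2) Suppose $p\ge2r$, $\V_0\ne\{0\}$ and the exposure law is regular. There is a law of $f$ given $X$ such that, for all large enough $L$ and some $L_2>0$ not depending on $n$ or $\sigma$,
\[
\inf_{\tilde B}\sup_{\mathcal F(\sigma)}\Pr\big(\|\tilde B-\bar B\|\ge L_2\Delta_n\big)\ge\tfrac14 .
\]
The infimum is over all estimators. The bound also holds under Assumption~\ref{as:3}.
\end{theorem}

Taking $m=r$ covers every model satisfying (\ref{O}). If each error is Gaussian or has nonzero skewness or excess kurtosis, $D=r+5$ is enough. Root-$n$ consistency also gives selection of the active set $\mathcal S=\{k:(\alpha^0_k,a_k)\ne0,\ (\beta_k^0,b_k)\ne0\}$ without sparsity.

\begin{corollary}\label{cor:1}
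Suppose $\nu\le m$ and $\|\bar B\|<L$. Let $\hat{\mathcal S}$ consist of the $k$ for which the estimated rows $(\hat\alpha_k^0,\hat a_k)$ and $(\hat\beta_k^0,\hat b_k)$ both have norm above $n^{-1/4}$. Then $\Pr(\hat{\mathcal S}=\mathcal S)\to1$.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Heterogeneous setting}

\paragraph{Sparse effect modification.} Suppose $B$ has rank $r$, and the rows $a_k$ with $b_k=0$ span $\R^r$. If $\Psi Bv=Av'$, those rows force $v'=0$, and then $v=0$. Hence $\nu\le1$. So, given Assumption~\ref{as:2}, $r$ suitably loaded mediators with heterogeneous effects and $r$ with constant effects identify all the indirect effects. The constant effects may be nonzero, and the analyst need not know which mediators are which.

\paragraph{Generic loadings.} Let the errors be Gaussian and $p>r$. The matrix $C$ takes values in a space of dimension $p-r$, so $\dim\V_m\ge r-m(p-r)$. This bound, or zero when it is negative, is attained when $C$ reads the first $(p-r)\wedge r$ coordinates and $K$ shifts the next ones into their place. A nonzero minor vanishes only on a null set, so for almost every $B$,
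\[
\nu=\lceil r/(p-r)\rceil .
\]
When $p=r$, we have $C=0$ and (\ref{O}) fails. Thus, with $\Psi$ known, $r+1$ mediators are necessary and generically sufficient. For $p\ge2r$ the conditional mean and variance generically suffice, whereas $p=r+1$ requires $r+1$ conditional moments.

\paragraph{A closed form.} Let the errors be Gaussian and $\nu=1$. Put
\[
W=(I-AA^\top)R,\qquad \hat g=(X,R^\top A)^\top,\qquad J=\operatorname{diag}(0,I_r),\qquad \bar C=(I-AA^\top)\bar B .
\]
Then $G=\E(\hat g\hat g^\top)-J$. Gaussian integration by parts in (\ref{eq:red}) gives $\E(ZW\hat g^\top)=\bar CG$ and $\E(Z^2W\hat g^\top)=2\bar C\,\E(Z\bar g\hat g^\top)$. It also gives $\E\{Z(\hat g-\bar g)\hat g^\top\}=[0,A]^\top\bar BG+J\,\E Z$. Combining these,
\[
C\,(A^\top\bar B)\,G=\bar C\,\E\{Z(\hat g\hat g^\top-J)\}-\tfrac12\E(Z^2W\hat g^\top).
\]
Since $C$ has full column rank, two linear solves yield $\bar B=\bar C+A(A^\top\bar B)$.

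\subsection{Homogeneous setting}

If $B=0$, then $\V_r=\V_0$, and only non-Gaussianity contributes to (\ref{O}). With Gaussian errors we recover the kind of failure exhibited in \cite{damour}. For $r=1$, that failure occurs only on a line in the $p$-dimensional space of loadings $B$. Indeed, (\ref{O}) fails exactly when $\Psi B$ is a multiple of $A$ and every mediator that loads on $f$ has a Gaussian error.

\section{Discussion}\label{sec:disc}

We end with two comments on scope. First, the results use a single visit and place no restriction on the dynamics of the factor. With a fixed number of visits sharing the loadings and the error law, the moments in Section~\ref{sec:est} can be averaged over visits, since a randomly chosen visit again satisfies the model. The counterexamples concern the law of one visit, and temporal restrictions may remove them. What we identify is the distribution of individual effects and the map from $\alpha$ to $\beta$, not the factor of a given person.

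Second, the criterion is exact for identification under all latent laws. When it fails, particular laws or designs may still be identified. The proofs use the affine form (\ref{eq:load}) and the independence of $\delta$ from $f$. We do not know the corresponding criterion for nonlinear effect modification or factor-dependent error laws, and we have not studied finite-sample performance numerically.

\appendix
\section*{Supplementary Material}

\section{Preliminaries}

\begin{lemma}\label{lem:meas}
If a competitor gives the same law of $(X,M)$, then after an affine change of its factor it has the same $\alpha^0$, $A$, law of $\delta$ and law of $(X,f)$.
\end{lemma}

\begin{proof}
The matrix $S=\E(MM^\top)-\E(XM)\E(XM)^\top/\E X^2$ equals $A\Sigma A^\top+\Psi$, where $\Sigma\succ0$ is the Schur complement of $\E X^2$ in $G$. In case (a), $S_{J_kJ_k'}=A_{J_k}\Sigma A_{J'_k}^\top$ is invertible. Let $\Psi'$ be diagonal with $\operatorname{rank}(S-\Psi')\le r$. The minor of $S-\Psi'$ with rows $\{k\}\cup J_k$ and columns $\{k\}\cup J_k'$ vanishes, so $\psi_k'$ is given by (\ref{eq:ik}).

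In both cases, therefore, the two models share $\Psi$ and $\col A=\col(S-\Psi)$. Since $\E(XM)/\E X^2\in\alpha^0+\col A$, they share this affine space. An affine change of factor then makes $\alpha^0$ and $A$ agree.

In case (a), $w_k^\top R=w_k^\top\delta$ and $w_k'^\top R=w_k'^\top\delta$, and the supports of $w_k,w_k'$ meet only at $k$. So (\ref{eq:cum}) is the $j$th cumulant of $\delta_k$ in either model, and $\kappa$ agrees. In case (b) it agrees by definition. Setting $\tau=0$ in (\ref{eq:gf}) shows that the moments of $\bar g$ agree. These moments determine the law of $\bar g$, and hence of $(X,f)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Use (\ref{eq:std}), so that $B=AK+C$. The space $\V_r$ is $K$-invariant and $C$ vanishes on it. If it is nonzero, a complex eigenvector of $K$ in its complexification violates (\ref{O}). Conversely, if $v$ violates (\ref{O}), then $Bv$ lies in the complexification of $A\V_0$. Hence $Cv=0$ and $Kv=\lambda v$, and the real and imaginary parts of $v$ lie in $\V_r$.
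\end{proof}

\section{The Stability Lemma}

A \emph{latent series} is a formal series $\ell=\sum_{j\ge0}\tau^j\ell_j$ of linear functionals $\ell_j$ on polynomials in $\bar g$. No positivity is required. Define
\[
\T_{\bar B}\ell=\ell\big[\exp\{u_0X+u^\top Ag+\kappa(u+\tau\bar B\bar g)\}\big],
\]
where $\ell$ acts on the coefficient of each monomial in $(u_0,u,\tau)$. We allow $\bar B$ to be a polynomial in $\tau$. For an actual model, $\ell(\varphi)=\E\{e^{\tau V}\varphi(\bar g)\}$, and $\T_{\bar B}\ell$ is (\ref{eq:gf}).

In the exponent, each factor of $\bar g$ comes with a factor of $u_0$, $u$ or $\tau$. So coefficients of total degree at most $D$ involve only the values $\ell_j(\bar g^{\,e})$ with $j+|e|\le D$. Restricted to these values, $\T_{\bar B}$ is the matrix of Section~\ref{sec:est}. Moreover,
\begin{equation}\label{eq:tri}
[\tau^j]\ e^{-\kappa(u)}\T_{\bar B}\ell=\ell_j\big(e^{u_0X+u^\top Ag}\big)+\text{terms linear in }\ell_0,\dots,\ell_{j-1},
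\end{equation}
where $[\tau^j]$ extracts a coefficient. Since $A$ has full column rank, the first term determines $\ell_j$. Thus $\T_{\bar B}$ is block triangular and injective. At order $D$ it has a left inverse that is bounded uniformly over bounded $\bar B$.

The first step is a formal change of the latent variable along Gaussian directions.

\begin{lemma}\label{lem:shift}
Let $H(\tau)=\sum_{j=1}^{i}\tau^jH_j$, where the $H_j\in\R^{r\times(r+1)}$ have columns in $\V_0$. Put
\[
\bar B_\tau=\bar B+\tau^{-1}(A+\tau B)H(\tau),\qquad s=H(\tau)\bar g,\qquad
q=-\tau(\bar B_\tau\bar g)^\top As+\tfrac12\|As\|^2 .
\]
For any latent series $\ell'$, define $\tilde\ell(\varphi)=\ell'\{e^{-q}\varphi(X,g+s)\}$. Then $\tilde\ell$ is a latent series and
\[
\T_{\bar B}\tilde\ell=\T_{\bar B_\tau}\ell'.
\]
\end{lemma}

\begin{proof}
Both $s$ and $q$ are divisible by $\tau$ and free of $(u_0,u)$, so $\tilde\ell$ is well defined. The vector $As$ is supported on coordinates where $\kappa_k(y)=y^2/2$. Hence
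\[
\kappa(y-As)=\kappa(y)-y^\top As+\tfrac12\|As\|^2 .
\]
Replacing $g$ by $g+s$ turns $\tau\bar B\bar g$ into $\tau\bar B\bar g+\tau Bs=\tau\bar B_\tau\bar g-As$. It therefore turns $u^\top Ag+\kappa(u+\tau\bar B\bar g)$ into
\[
u^\top Ag+u^\top As+\kappa(u+\tau\bar B_\tau\bar g-As)=u^\top Ag+\kappa(u+\tau\bar B_\tau\bar g)+q .
\]
The factor $e^{-q}$ cancels the last term.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $m\ge0$ and $D\ge d+m+1$. Let $(\bar B,\ell)$ come from the true model, and let $(\bar B',\ell')$ be any matrix and latent series. Suppose $\bar B$, $\bar B'$ and the values $\ell'_j(\bar g^{\,e})$ with $j+|e|\le D$ are bounded by $L'$. Let $\epsilon$ be the largest absolute coefficient of $\T_{\bar B}\ell-\T_{\bar B'}\ell'$ among monomials of total degree at most $D$ and $\tau$-degree at most $m+1$. Then there is a matrix $H_1$ with columns in $\V_0$ such that
\[
\bar B'-\bar B=AH_1+O(\epsilon),\qquad CK^jH_1=O(\epsilon)\quad(0\le j<m).
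\]
The implied constants depend only on $A$, $D$, $L'$ and the laws of $\delta$ and $\bar g$.
\end{lemma}

\begin{proof}
For series, $O(\epsilon)$ refers to coefficients of total degree at most $D$. The $\tau^0$ terms give $\ell_0'(\bar g^{\,e})=\E\bar g^{\,e}+O(\epsilon)$ for $|e|\le D$.

We construct bounded matrices $H_1,\dots,H_{m+1}$, with columns in $\V_0$, such that
\begin{equation}\label{eq:chain}
\bar B'-\bar B=AH_1+O(\epsilon),\qquad BH_j+AH_{j+1}=O(\epsilon)\quad(1\le j\le m).
\end{equation}
Suppose $0\le i\le m$ and $H_1,\dots,H_i$ have been constructed. Put $\Xi=\bar B'-\bar B$ if $i=0$, and $\Xi=-BH_i$ otherwise. It suffices to prove $(I-\Pi)\Xi=O(\epsilon)$, for then we may take $H_{i+1}=A^\top\Pi\Xi$.

\emph{Step 1: isolate the first discrepancy.} Apply Lemma~\ref{lem:shift} with $H_1,\dots,H_i$, taking $H=0$ when $i=0$. The relations already established give
\[
\bar B_\tau=\bar B'-\tau^i\Xi+O(\epsilon).
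\]
Let $\phi_k=\E\{(\Xi\bar g)_k\,e^{u_0X+u^\top Ag}\}$. Expanding $\kappa$ to first order gives, modulo $\tau^{i+2}$,
\[
\T_{\bar B}\tilde\ell=\T_{\bar B_\tau}\ell'=\T_{\bar B'}\ell'-\tau^{i+1}e^{\kappa(u)}\sum_k\kappa_k'(u_k)\phi_k+O(\epsilon).
\]
Consequently, again modulo $\tau^{i+2}$,
\[
e^{-\kappa(u)}\T_{\bar B}(\ell-\tilde\ell)=\tau^{i+1}\sum_k\kappa_k'(u_k)\phi_k+O(\epsilon).
\]
Apply (\ref{eq:tri}) successively for $j=0,\dots,i$. It gives $(\ell_j-\tilde\ell_j)(\bar g^{\,e})=O(\epsilon)$ whenever $j+|e|\le D$. Applying it once more, with $j=i+1$, gives
\begin{equation}\label{eq:ridge}
\sum_k\kappa_k'(u_k)\phi_k=(\ell_{i+1}-\tilde\ell_{i+1})\big(e^{u_0X+u^\top Ag}\big)+O(\epsilon).
\end{equation}
This holds in degrees up to $D-i-1$, and hence in degrees up to $d$.

\emph{Step 2: differentiate along $\ker A^\top$.} The $\phi_k$ and the main term on the right of (\ref{eq:ridge}) depend on $u$ only through $A^\top u$. Differentiating in a fixed direction $w\in\ker A^\top$ therefore gives
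\begin{equation}\label{eq:first}
\sum_kw_{(k)}\,\kappa_k''(u_k)\,\phi_k=O(\epsilon)\quad\text{in degrees up to }d-1,
\end{equation}
where $w_{(k)}$ is the $k$th entry of $w$.

Let $k\in\mathcal N$, so that we are in case (a). Take $w=w_k$ and differentiate again in the direction $w_k'$. The two supports meet only at $k$, so
\[
\kappa_k'''(u_k)\phi_k=O(\epsilon)\quad\text{in degrees up to }d-2 .
\]
The series $\kappa_k'''$ begins with a nonzero multiple of $u_k^{d_k-3}$. Reading off degrees $d_k-3$ and $d_k-2$ shows that the constant and linear parts of $\phi_k$ are $O(\epsilon)$. The linear part is $\Xi_{k\cdot}G\,(u_0,u^\top A)^\top$, where $\Xi_{k\cdot}$ is the $k$th row. Since $G\succ0$ and $A$ has rank $r$, we obtain $\Xi_{k\cdot}=O(\epsilon)$.

For $k\notin\mathcal N$ we have $\kappa_k''=1$. Thus (\ref{eq:first}) reduces to $\sum_kw_{(k)}\phi_k=O(\epsilon)$. Its linear part gives $w^\top\Xi=O(\epsilon)$, and we apply this to a basis of $\ker A^\top$.

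The space $A\V_0$ is exactly the set of $y$ with $y_k=0$ for $k\in\mathcal N$ and $w^\top y=0$ for $w\in\ker A^\top$. The columns of $\Xi$ satisfy these fixed linear equations up to $O(\epsilon)$. Hence $(I-\Pi)\Xi=O(\epsilon)$, which proves (\ref{eq:chain}).

\emph{Step 3: conclude.} Apply $I-\Pi$ and $A^\top\Pi$ to the second relation in (\ref{eq:chain}). For $1\le j\le m$ this gives
\[
CH_j=O(\epsilon),\qquad H_{j+1}=-KH_j+O(\epsilon).
\]
Iterating proves the lemma.
\end{proof}

\section{Proofs of the Main Results}

We use the standard fact that polynomials are dense in $L^2$ of any law with a moment generating function near zero.

\subsection{Theorem \ref{thm:2}(1) and Theorem \ref{thm:1}(1)}

By Lemma~\ref{lem:meas}, the two models have the same operator $\T$. Equality of the first $m+1$ conditional moments makes their series (\ref{eq:gf}) agree modulo $\tau^{m+2}$. Lemma~\ref{lem:stab} with $\epsilon=0$ gives $\bar B'-\bar B=AH_1$, where the columns of $H_1$ lie in $\V_m$. This is Theorem~\ref{thm:2}(1).

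Take $m=r$. The $k$th row of $AH_1$ vanishes when $a_k\perp\V_r$. The law of $(X,f)$ is identified by Lemma~\ref{lem:meas}, so the claims about $\beta_k$ and the indirect effects follow.

Under (\ref{O}) we have $\bar B'=\bar B$, and injectivity of $\T_{\bar B}$ gives $\ell_1'=\ell_1$. Thus $\E(V\mid X,f)$ is the same function in both models. By (\ref{eq:red}) and Assumption~\ref{as:3}, $X(\theta-\theta')$ is almost surely a function of $f$. Taking conditional variances gives $(\theta-\theta')^2\operatorname{Var}(X\mid f)=0$. Since $\operatorname{Cov}(f)\succ0$, the affine functions $\theta$ and $\theta'$ coincide. \qed

\subsection{A family of latent laws}\label{sub:family}

Let $\V\subseteq\V_0$ be a nonzero subspace. Choose an orthogonal matrix $[O_1,O_2]$ with $\col O_1=\V$. Write
\[
f=O_1f_1+O_2f_2,\qquad A_1=AO_1,\qquad U=A_1^\top R=Xf_1+A_1^\top\delta .
\]
The columns of $A_1$ are orthonormal and supported on Gaussian coordinates. Hence $A_1^\top\delta$ is standard normal and independent of $(I-A_1A_1^\top)\delta$.

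For a regular exposure law, fix $0<\rho<1/\sup X$ and a vector $\mu_1$. Let $f_2$ be standard normal and independent of $(X,f_1)$, and let
\[
f_1\mid X=x\ \sim\ N\Big(\frac{\mu_1}{1-\rho x},\ \frac{\rho}{x(1-\rho x)}I\Big).
\]
The precision of $f_1$ given $(X,U)=(x,U)$ is $x(1-\rho x)/\rho+x^2=x/\rho$, and its mean is $\mu_1+\rho U$. Therefore
\begin{equation}\label{eq:post}
\omega:=f_1-\mu_1-\rho U\quad\text{satisfies}\quad \omega\mid X,M,f_2\ \sim\ N(0,\rho X^{-1}I).
\end{equation}
The density of $f$ given $X$ is positive everywhere, so $\operatorname{Var}(X\mid f)>0$.

In the models built on this family we take $\theta=-\beta^\top\alpha^0$, which is affine in $f$. Then $Y=\beta^\top R+\varepsilon$. We write $\zeta$ for an independent standard normal variable.

\subsection{Theorem \ref{thm:1}(2)}

Take $\V=\V_r$ in Section~\ref{sub:family}. Then $BO_1=A_1K_1$ for a square matrix $K_1$. Put $y=f_1-\mu_1=\rho U+\omega$. For an arbitrary vector $\gamma$, define
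\[
\varepsilon=\gamma^\top y-\frac{y^\top K_1y}{2\rho}+\zeta .
\]
With $\beta_*=\beta^0+A_1K_1\mu_1+BO_2f_2$, we have $\beta=\beta_*+A_1K_1y$. Expanding $y=\rho U+\omega$ gives
\begin{equation}\label{eq:reflect}
Y=\beta_*^\top R+\rho\gamma^\top U+\gamma^\top\omega+\frac\rho2U^\top K_1U+\frac12U^\top(K_1-K_1^\top)\omega-\frac{\omega^\top K_1\omega}{2\rho}+\zeta .
\end{equation}
The right side is unchanged by the substitution
\[
(\omega,\ K_1,\ \gamma,\ \beta_*)\ \longmapsto\ (-\omega,\ K_1^\top,\ -\gamma,\ \beta_*+2\rho A_1\gamma).
\]

Accordingly, put $y'=\rho U-\omega$ and $f'=O_1(\mu_1+y')+O_2f_2$, and define
\[
\beta'=\beta_*+2\rho A_1\gamma+A_1K_1^\top y',\qquad
\varepsilon'=-\gamma^\top y'-\frac{y'^\top K_1y'}{2\rho}+\zeta .
\]
Then $Y=\beta'^\top R+\varepsilon'$ identically. By (\ref{eq:post}), $(X,M,f',\zeta)$ has the same law as $(X,M,f,\zeta)$. So $\delta'=R-XAf'$ has the law of $\delta$ and is independent of $(X,f',\varepsilon')$. The primed model, with $\theta'=-\beta'^\top\alpha^0$, is therefore a competitor with the same observed data. Both models satisfy Assumption~\ref{as:3}.

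As functions of the factor, the two coefficient vectors differ by
\[
A_1\{2\rho\gamma+(K_1^\top-K_1)(f_1-\mu_1)\}.
\]
The differences in $\E(\alpha_k\beta_k)$ and $\E(\alpha^\top\beta)$ are thus affine in $\gamma$. Their linear parts are $2\rho\,\E(\alpha_k)(A_1\gamma)_k$ and $2\rho\,\E(\alpha)^\top A_1\gamma$. The $k$th row of $A_1$ is nonzero by hypothesis, and
\[
\E\alpha=\alpha^0+A_1\mu_1\,\E(1-\rho X)^{-1}.
\]
We can therefore choose $\mu_1$ so that both linear parts are nonzero. Varying $\gamma$ then gives any prescribed difference. \qed

\subsection{Theorem \ref{thm:2}(2)}

Choose a nonzero $h_1\in\V_m$ with $\|h_1\|\le1$, and put $h_{j+1}=-Kh_j$. Then $Bh_j+Ah_{j+1}=0$ for $j\le m$. Let $\bar B'=\bar B+A[h_1,0]$, and apply Lemma~\ref{lem:shift} with $H_j=[h_j,0]$ for $j\le m+1$. We have $\bar B_\tau\equiv\bar B'$ modulo $\tau^{m+1}$. Hence
\begin{equation}\label{eq:match}
\T_{\bar B'}\ell'\equiv\T_{\bar B}\tilde\ell\pmod{\tau^{m+2}} .
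\end{equation}
Here $s=X\sum_j\tau^jh_j$ is free of $g$, and $q=q(X,g,\tau)$ is affine in $g$. It remains to realize $\ell'$ and $\tilde\ell$ by probability laws.

Let $g\sim N(0,I)$ be independent of $X$, and set $f=g/X$. Given $(X,g)$, let $V'=\sum_{j=1}^{m+1}jN_j'$, where the $N_j'$ are independent Poisson variables with mean $1+\|g\|^2$. With $\chi(\tau)=\sum_{j=1}^{m+1}(e^{j\tau}-1)$,
\[
\ell'(\varphi)=\E\big[\varphi(X,g)\exp\{(1+\|g\|^2)\chi(\tau)\}\big].
\]
For small real $\tau$, shifting the Gaussian integral gives
\[
\tilde\ell(\varphi)=\E\Big[\varphi(X,g)\exp\Big\{(1+\|g-s\|^2)\chi(\tau)-q(X,g-s,\tau)+s^\top g-\tfrac12\|s\|^2\Big\}\Big].
\]
Both sides are analytic near $\tau=0$, so this is also an identity of series. The exponent equals
\[
(1+\|g\|^2)\chi(\tau)+\sum_{i\ge1}\tau^ip_i(X,g).
\]
Each $p_i$ is affine in $g$, with coefficients $O(\|h_1\|)$ uniformly in $X$.

Solve the Vandermonde system $\sum_{j=1}^{m+1}\pi_j\,j^i/i!=p_i$ for $i=1,\dots,m+1$. The solutions satisfy $|\pi_j|=O(\|h_1\|)(1+\|g\|)$. So $1+\|g\|^2+\pi_j>0$ everywhere once $h_1$ is small. Let $V=\sum_jjN_j$, where the $N_j$ are conditionally independent Poisson variables with these means. Its latent series equals $\tilde\ell$ modulo $\tau^{m+2}$.

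Take $\theta=\theta'=0$, and define $\varepsilon,\varepsilon'$ from $V,V'$ by (\ref{eq:red}). Both models satisfy Assumption~\ref{as:1} and have the same law of $(X,M)$. By (\ref{eq:match}) and the density of polynomials, their first $m+1$ conditional moments agree.

For $m=0$ we can instead use Section~\ref{sub:family} with $\V=\V_0$ and $\mu_1=0$. Replace $(\beta^0,\varepsilon)=(\beta^0,\zeta)$ by $(\beta^0+\rho A_1\gamma,\ \zeta-\gamma^\top f_1)$. This changes $Y$ by $-\gamma^\top\omega$, which has conditional mean zero by (\ref{eq:post}). Both of these models satisfy Assumption~\ref{as:3}. \qed

\subsection{Theorem \ref{thm:3} and Corollary \ref{cor:1}}

\emph{Upper bound.} Steps (i) and (ii) are smooth functions of the moments of $(X,M)$ near their true values. For the eigenvectors, this follows from the gap below the $r$th eigenvalue and the triangular normalization.

On $\mathcal F(\sigma)$, monomials in $(X,M,Z)$ of degree at most $D$ have uniformly bounded variances, by H\"older's inequality. With probability at least $1-\eta$, all their sample means are within $\epsilon_n=O(n^{-1/2})$ of their expectations. Bounded $n$ can be absorbed into $L_1$, so suppose $\epsilon_n$ is small. On this event,
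\[
\|\hat\mu-\mu\|+\sup_{\|\bar B'\|\le L}\|\hat\T_{\bar B'}-\T_{\bar B'}\|=O(\epsilon_n).
\]
The criterion at the true $(\bar B,\ell)$ is $O(\epsilon_n)$, and hence so is its minimum. The uniformly bounded left inverse makes $\hat\ell$ bounded. It follows that
\[
\|\T_{\hat{\bar B}}\hat\ell-\T_{\bar B}\ell\|=O(\epsilon_n).
\]
Extend $\hat\ell$ by zero to a latent series and apply Lemma~\ref{lem:stab}. The columns of $H_1$ lie in $\V_0$, so
\[
\sigma\|H_1\|\le\Big(\sum_{j<m}\|CK^jH_1\|^2\Big)^{1/2}=O(\epsilon_n).
\]
Thus $\|\hat{\bar B}-\bar B\|=O(\epsilon_n/\sigma)$. The error is also at most $2L$, which gives the stated bound.

\emph{Asymptotic normality.} Suppose $\nu\le m$. Lemma~\ref{lem:stab} and the bounded left inverse show that, near the truth, $\|(\bar B',\ell')-(\bar B,\ell)\|$ is at most a constant times $\|\T_{\bar B'}\ell'-\T_{\bar B}\ell\|$. The Jacobian $Q$ of the polynomial map $(\bar B,\ell)\mapsto\T_{\bar B}\ell$ therefore has full column rank, and $(\hat{\bar B},\hat\ell)$ is root-$n$ consistent. Since $\bar B$ is interior, expanding the first-order conditions gives
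\[
\sqrt n\{(\hat{\bar B},\hat\ell)-(\bar B,\ell)\}=(Q^\top Q)^{-1}Q^\top\sqrt n\,(\hat\mu-\hat\T_{\bar B}\ell)+o_p(1).
\]
The vector $\hat\mu-\hat\T_{\bar B}\ell$ is a smooth function of sample moments and vanishes at their expectations. The delta method gives the normal limit. Corollary~\ref{cor:1} follows because all estimated rows have errors $O_p(n^{-1/2})$.

\emph{Lower bound.} Use Section~\ref{sub:family} with $\V=\V_0$ and $\mu_1=0$. Since $p\ge2r$, there is a matrix $C_0\in\R^{p\times r}$ with $C_0^\top C_0=I$ and $C_0^\top A=0$. Consider the two models
\[
B=\sigma C_0,\qquad \beta^0=\mp\rho A_1\gamma,\qquad \varepsilon=\pm\gamma^\top f_1+\zeta .
\]
Both have $K=0$ and $\sigma_m(B)=\sigma$, and both satisfy Assumption~\ref{as:3}. They belong to $\mathcal F(\sigma)$ if $\rho\|\gamma\|\le1$ and $L$ is large enough.

Let $W_j=(C_0O_j)^\top R=(C_0O_j)^\top\delta$ for $j=1,2$. Then
\[
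Y=\sigma(\rho U^\top W_1+f_2^\top W_2)+(\sigma W_1\pm\gamma)^\top\omega+\zeta .
\]
The law of $(X,M,f_2)$ is the same in the two models. Given these variables, (\ref{eq:post}) shows that $Y$ is normal with a common mean and variances
\[
v_\pm=1+\rho X^{-1}\|\sigma W_1\pm\gamma\|^2\ \ge1 .
\]
The Kullback--Leibler divergence between two such normal laws is at most $(v_+-v_-)^2/(2v_+v_-)$. Also, $W_1$ is independent of $X$, with mean zero and identity covariance. Even if $f_2$ is revealed, the divergence for $n$ observations is therefore at most
\[
\frac n2\,\E\big(4\rho\sigma X^{-1}\gamma^\top W_1\big)^2=8n\sigma^2\rho^2\|\gamma\|^2\,\E X^{-2}.
\]
Choose $\rho\|\gamma\|=L_2\Delta_n$, where $L_2=1\wedge(16\,\E X^{-2})^{-1/2}$. The divergence is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. The two values of $\bar B$ are $2L_2\Delta_n$ apart. Le Cam's two-point argument completes the proof. \qed

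\begin{thebibliography}{99}\small
\bibitem{anderson} Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 5, 111--150.
\bibitem{benmoshe} Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. \emph{Econometric Theory} 37. arXiv:1404.1473.
\bibitem{damour} D'Amour, A. (2019). On multi-cause approaches to causal inference with unobserved confounding: two cautionary failure cases and a promising alternative. \emph{Proc. AISTATS}.
\bibitem{hautus} Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.} 31, 443--448.
\bibitem{ihara} Ihara, M. and Kano, Y. (1986). A new estimator of the uniqueness in factor analysis. \emph{Psychometrika} 51, 563--566.
\bibitem{jiang} Jiang, K. and Ning, Y. (2022). Treatment effect estimation with unobserved and heterogeneous confounding variables. arXiv:2207.14439.
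\bibitem{kalman} Kalman, R. E. (1963). Mathematical description of linear dynamical systems. \emph{J. SIAM Control} 1, 152--192.
\bibitem{klein} Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. \emph{J. Econometrics} 154, 154--164.
\bibitem{lewbel} Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{J. Bus. Econom. Statist.} 30, 67--80.
\bibitem{miao} Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2011.04504.
\bibitem{raykov} Raykov, Y. P., Luo, H., Strait, J. D. and KhudaBukhsh, W. R. (2026). Shrinkage priors for Bayesian substitute confounders. arXiv:2606.18535.
\bibitem{reiersol} Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
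\bibitem{saha} Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
\bibitem{shuai} Shuai, K., Liu, L., He, Y. and Li, W. (2023). Mediation analysis with unmeasured confounding between parallel mediators and outcome. arXiv:2311.16793.
\bibitem{tang} Tang, D., Kong, D. and Wang, L. (2023). The synthetic instrument: from sparse association to sparse causation. arXiv:2304.01098.
\bibitem{wang} Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. \emph{J. Amer. Statist. Assoc.} 114, 1574--1596.
\bibitem{yadav} Yadav, H., Bo, S., Ghassami, A. and Mukherjee, D. (2026). Causal mediation analysis with high-dimensional surrogates: identification, estimation and inference under latent factor models. arXiv:2611.03167.
\bibitem{yuan} Yuan, Y. and Qu, A. (2023). De-confounding causal inference using latent multiple-mediator pathways. arXiv:2302.05513.
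\bibitem{zhang} Zhang, Y., Yuan, Y., Zhang, Y., Zhu, Z. and Qu, A. (2024). Individualized dynamic mediation analysis using latent factor models. arXiv:2405.17591.
\end{thebibliography}
\end{document}
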